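# A Factor of $e$: the Distribution-Free Limit on Combining Experimental and Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an estimator that combines experimental and observational data *robust* if its mean squared error (MSE) is at most $c$ times that of the experiment alone, whatever the observational bias. With Gaussian outcomes, a large budget $c$ buys an arbitrarily large gain when the observational data are accurate. We ask what gain can be guaranteed when the outcome distribution is unknown. The answer is a factor of $e$. With $N$ experimental units and an exactly correct observational estimate, the best guaranteed MSE ratio is
$$(1-1/N)^{N-1}+\exp\{-c\log c+c+o(c)\}$$
for large $c\le\sqrt N$. Soft thresholding attains this expansion, and cross-validated causal inference approaches the same limit as its training fraction decreases. Under a kurtosis bound $N/m$, the factor $e$ becomes $e^m/m$. The proofs rest on a sharp inequality for Student's statistic that requires only a finite variance.

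## 1. Introduction

We study how much an observational sample can add to a randomized experiment when the analyst does not trust it. Yang et al. (2025) propose cross-validated causal inference (CVCI), which uses held-out experimental data to weight the two sources. They also study a class $\mathcal M_c$ of estimators whose MSE is at most $c$ times the experimental MSE at every level of bias. For Gaussian outcomes with known variance, their Theorem 6.4 bounds from below the MSE ratio of such estimators at zero bias. The bound decays exponentially in $c$. So does the ratio achieved by soft thresholding, and the possible gain in that model is therefore unlimited.

CVCI itself is told neither the variance nor the shape of the outcome distribution. What can an estimator in that position guarantee?

Consider a binary outcome with event probability $1/N$, where $N$ is the experimental sample size. Suppose a registry reports this probability exactly. With probability about $1/e$, the experiment records no event. A robust estimator must then report zero, since the true probability could be arbitrarily small and the registry wrong. Its squared error is then $1/N^2$, which is about the MSE of the sample mean. A fraction $1/e$ of the experimental MSE thus survives at every budget.

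This example is elementary. Our main result is that, among all distributions with finite variance, essentially nothing is worse.

We make three contributions. First, we find the limit of the optimal MSE ratio and the factorial rate at which it is approached (Theorem 5.3). The main step is a sharp inequality for Student's statistic (Theorem 5.2). Second, we give distribution-free gains for CVCI and show that it reaches the limit when its training sets are small (Corollary 5.4). Third, we describe when the Gaussian picture is recovered. The limit recedes exponentially in the ratio of sample size to kurtosis (Theorem 5.5). For $c$ near one, a new rule based on semideviations gains order $\sqrt{c-1}$ under every distribution, which is optimal up to a logarithmic factor (Theorem 5.6).

## 2. Identification and Setup

The experiment provides i.i.d. variables $Y=(Y_1,\dots,Y_N)$, $N\ge2$, from a law $P$ with mean $\tau^\star$ and variance $\sigma^2\in(0,\infty)$. They may be the outcomes in one arm. They may also be inverse propensity weighted scores with known propensities, in which case $\tau^\star$ is the average treatment effect. Write
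$$\bar Y=\frac1N\sum_iY_i,\qquad s^2=\frac{\sigma^2}{N},\qquad \hat s^2=\frac{1}{N(N-1)}\sum_i(Y_i-\bar Y)^2 .$$
Thus $s^2$ is the MSE of $\bar Y$, and $\mathbb E\hat s^2=s^2$.

The observational data provide an estimate $o\in\mathbb R$, about which we assume nothing. For $c\ge1$, define
$$\mathcal M_c=\big\{T:\ \mathbb E_P(T(Y;o)-\tau^\star)^2\le c\,s^2\ \text{ for all }P\text{ and all }o\big\}.$$
By conditioning, the same bound holds for any random observational estimate independent of $Y$.

We measure the gain in the most favorable case, $o=\tau^\star$. The guaranteed MSE ratio of $T$ and its optimal value are
$$R(T)=\sup_P\frac{\mathbb E_P(T(Y;\tau^\star)-\tau^\star)^2}{s^2},\qquad \gamma_N(c)=\inf_{T\in\mathcal M_c}R(T).$$
Throughout, $\kappa_N=(1-1/N)^{N-1}$, which decreases to $1/e$. The letter $C$ denotes an absolute constant whose value may vary.

## 3. Three Robust Combination Rules

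Each rule returns $(1-\hat\lambda)\bar Y+\hat\lambda o$ for a data-driven $\hat\lambda\in[0,1]$. Let $d=o-\bar Y$.

### 3.1. Case I: Cross-validation

Fix a training size $1\le n<N$, and let $r=(N-n)/n$. For each training set of size $n$, combine its mean with $o$ using weight $\lambda$. Compare the result with the mean of the remaining observations. Minimizing the squared discrepancy, averaged over all training sets, gives
$$\hat\lambda=\min\Big\{1,\ \frac{(r+1)\hat s^2}{d^2+r\hat s^2}\Big\}.\tag{1}$$
We call the resulting estimator $T^{\rm CV}_r$. The case $n=N-1$ is the leave-one-out CVCI of Yang et al. (2025).

### 3.2. Case II: Soft thresholding

The estimator $T^{\rm ST}_z$ is the point of $[\bar Y-z\hat s,\ \bar Y+z\hat s]$ nearest to $o$. This is the limited translation rule of Efron and Morris (1971), with an estimated standard error.

### 3.3. Case III: Thresholding by semideviations

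Let $\hat s_\pm^2=N^{-2}\sum_i(Y_i-\bar Y)_\pm^2$, where the subscripts denote positive and negative parts. The estimator $T^{\rm SD}_z$ is the point of $[\bar Y-z\hat s_+,\ \bar Y+z\hat s_-]$ nearest to $o$. A high outlier therefore mainly widens the room for a downward correction.

**Lemma 3.1 (Budgets).** *The three rules belong to $\mathcal M_c$ with*
$$c=\big(1+\max\{1,\sqrt r\}\big)^2,\qquad c=(1+z)^2,\qquad c=1+z^2+\frac{2z}{\sqrt N},$$
*respectively. The second value cannot be reduced.*

Section A derives (1) and proves the lemma.

## 4. Case Study: A Rare Binary Outcome

Table 1 compares Gaussian outcomes with Bernoulli$(1/N)$ outcomes, for $o=\tau^\star$ and $N\to\infty$. The pair $(d^2/s^2,\hat s^2/s^2)$ converges in law to $(Z^2,1)$ in the first case and to $((J-1)^2,J)$ in the second. Here $Z$ is standard normal and $J$ is Poisson with mean one. The entries are the corresponding expectations.

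**Table 1.** MSE relative to the experiment alone.

| Rule | Budget $c$ | Gaussian | Rare binary |
|---|---|---|---|
| Leave-one-out CVCI | 4 | 0.3333 | 0.4584 |
| Soft threshold, $z=1$ | 4 | 0.1507 | 0.4015 |
| Soft threshold, $z=2$ | 9 | 0.0115 | 0.3679 |
| Soft threshold, $z=3$ | 16 | 0.0004 | 0.3679 |

The Gaussian column falls to zero, while the last column stops at $1/e\approx0.3679$.

## 5. Theory

### 5.1. The limit on the guaranteed gain

The obstruction in the introduction does not depend on discreteness or on how the observational data are summarized. It applies to any procedure that is robust for Gaussian outcomes of unknown variance.

**Proposition 5.1.** *Let $T$ be computed from $Y$ and an independent observational dataset with any fixed law. Suppose $\mathbb ET^2\le c\delta^2/N$ when $P=\mathcal N(0,\delta^2)$. Then, when $P=(1-p)\mathcal N(0,\delta^2)+p\,\mathcal N(1,\delta^2)$,*
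$$\frac{\mathbb E(T-\tau^\star)^2}{s^2}\ \ge\ \frac{N(1-p)^N\big(p-\delta\sqrt{c/N}\big)_+^2}{p(1-p)+\delta^2}.$$
*In particular, $\gamma_N(c)\ge\kappa_N>1/e$ for every $N\ge2$ and every finite $c$.*

See Section B.1 for the proof. The matching upper bound comes from the next inequality. It limits the share of the sample mean's squared error that an estimated standard error can fail to reveal.

**Theorem 5.2.** *There is an absolute constant $k_0$ such that, for $k_0\le k\le\sqrt N$ and every $P$ with finite variance,*
$$\mathbb E\big[(\bar Y-\tau^\star)^2-k\hat s^2\big]_+\le(\kappa_N+\epsilon_k)\,s^2,\qquad \epsilon_k=\exp\{-k\log k+k+C\sqrt k\log k\}.$$

The proof is in Section B.2. It leads to our main result, proved in Section B.3.

**Theorem 5.3 (The factor $e$).** *There is an absolute constant $c_0$ such that, uniformly over $c_0\le c\le\sqrt N$,*
$$\gamma_N(c)=\Big(1-\frac1N\Big)^{N-1}+\exp\big\{-c\log c+c+O(\sqrt c\,\log^{3/2}c)\big\}.$$
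*The same expansion holds for $R(T_z^{\rm ST})$ with $z=\sqrt c-1$.*

Since $\gamma_N$ is nonincreasing, $\gamma_N(c)\to1/e$ whenever $N$ and $c$ both tend to infinity, at any relative rate.

### 5.2. Consequences for practical rules

**Corollary 5.4.**

*(a) If $k_0\le z^2\le\sqrt N$, then for every $P$ and every random observational estimate $O$,*
$$\mathbb E\big(T_z^{\rm ST}(Y;O)-\tau^\star\big)^2\le\min\big\{(1+z)^2s^2,\ \ \mathbb E(O-\tau^\star)^2+(\kappa_N+\epsilon_{z^2})s^2\big\}.$$

*(b) For every training size, $R(T_r^{\rm CV})\le\sqrt{N/(2N-2)}$.*

*(c) If $r$ exceeds an absolute constant, then $\kappa_N\le R(T_r^{\rm CV})\le\kappa_N+2(\log r)^3/r^2$.*

See Section B.4 for the proof. By (b), for large $N$, a correct observational estimate lowers the MSE of leave-one-out CVCI by at least 29% under every distribution. By (c), reducing the training fraction raises the guarantee toward the best possible value, $1-1/e\approx63\%$.

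### 5.3. When the Gaussian picture returns

The least favorable laws above depend on $N$ and have kurtosis close to $N$. For $m\ge1$, define $\gamma_N(c;m)$ like $\gamma_N(c)$, but restrict both the robustness requirement and the supremum to laws with $\mathbb E(Y_1-\tau^\star)^4/\sigma^4\le N/m$. For a rare binary outcome, $m$ is roughly a lower bound on the expected number of events.

**Theorem 5.5 (Bounded kurtosis).** *For every $m\ge1$,*
$$\lim_{c\to\infty}\ \limsup_{N\to\infty}\ \big|\gamma_N(c;m)-me^{-m}\big|=0 .$$

The proof is in Section B.5.

We next turn to small budgets $c=1+\varepsilon$. By Lemma 3.1, soft thresholding then needs $z\le\varepsilon/2$, and so it lowers the MSE ratio by at most $2z\le\varepsilon$. Semideviations do much better.

**Theorem 5.6 (Small budgets).** *There are absolute constants $a,N_0>0$ such that, for $N\ge N_0$ and $1/N\le\varepsilon\le1/2$,*
$$a\sqrt\varepsilon\ \le\ 1-\gamma_N(1+\varepsilon)\ \le\ C\sqrt{\varepsilon\log(1/\varepsilon)}.$$
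*The gain on the left is achieved by $T_z^{\rm SD}$ with $z$ proportional to $\sqrt\varepsilon$. The bound on the right already holds for Gaussian outcomes with known variance.*

The proof is in Section B.6.

## 6. Related Work

The trade-off between worst-case risk and risk under favorable prior information goes back to Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1983). Brown and Low (1996) give a general two-point constrained risk inequality, and our lower bound on the remainder in Theorem 5.3 is an argument of that kind. Armstrong et al. (2025) compute optimal rules for combining an unbiased and a possibly biased estimate. Green and Strawderman (1991) and Rosenman et al. (2023) treat vectors of effects. The exact risk results in these last three papers concern a normal model with known covariance. Wu et al. (2026) study the limits of observational evidence in a hierarchical Gaussian model. We are not aware of an earlier determination of the trade-off over all distributions with finite variance.

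The idea of hiding rare observations is due to Bahadur and Savage (1956). It is also familiar that a Poisson estimator with bounded normalized risk must vanish at a zero count (see Johnstone and MacGibbon, 1992). Closest in spirit is the work of Devroye et al. (2016). They use Poisson laws to show that, without information on the variance, a mean estimator cannot be sub-Gaussian over a wide range of confidence levels at once. They also show that a kurtosis bound removes the obstruction. Proposition 5.1 adapts these ideas. Our contribution is the converse, with the exact constant and remainder.

Shao (1993) showed that small training fractions make cross-validation consistent for linear model selection. Corollary 5.4(c) gives them a minimax role in data combination.

## 7. Discussion

A robust analyst who knows nothing about the outcome distribution can count on perfect observational data to multiply the effective sample size by nearly $e$, and by no more. This is a statement about uniform guarantees. Particular distributions allow much larger gains, as Table 1 and Theorem 5.5 show. Knowledge of the variance also removes the limit (Section B.2.3).

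Our results describe the two ends of the curve $\gamma_N(c)$. They leave open its exact value at intermediate budgets, and whether the logarithm in Theorem 5.6 is needed. We have not optimized the absolute constants.

---

# SUPPLEMENTARY MATERIAL

Sections A and B contain the proofs for Sections 3 and 5. Both use the standardized variables
$$x_i=\frac{Y_i-\tau^\star}{\sigma\sqrt N},\qquad S=\sum_ix_i=\frac{\bar Y-\tau^\star}{s},\qquad V=\frac N{N-1}\sum_i(x_i-\bar x)^2=\frac{\hat s^2}{s^2}.$$
They satisfy $\mathbb Ex_1=0$ and $N\mathbb Ex_1^2=\mathbb ES^2=\mathbb EV=1$.

## A. Proofs in Section 3

### A.1. Deriving Eq. (1)

If the training mean is $\bar Y+\Delta$, the validation mean is $\bar Y-\Delta/r$. Over all training sets, $\Delta$ has average zero and $\Delta^2$ has average $r\hat s^2$, by the variance formula for sampling without replacement. The objective is therefore
$$r\hat s^2(1+1/r-\lambda)^2+\lambda^2d^2,$$
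whose minimizer on $[0,1]$ is (1). If $d=\hat s=0$, every weight gives the same estimate.

### A.2. Proof of Lemma 3.1

**Cases I and II.** If $|T-\bar Y|\le z\hat s$, the triangle inequality in $L^2$ gives $T\in\mathcal M_{(1+z)^2}$. This covers soft thresholding.

For cross-validation, $T=\bar Y$ when $\hat s=0$. Otherwise put $t=|d|/\hat s$, so that
$$|T_r^{\rm CV}-\bar Y|/\hat s=\min\{t,\ (r+1)t/(t^2+r)\}.$$
If $r\le1$, this is at most one, because $(t-1)(t-r)\ge0$ for $t\ge1$. If $r\ge1$, it is at most $(r+1)/(2\sqrt r)\le\sqrt r$.

For sharpness in Case II, take Bernoulli$(p)$ outcomes and $o=1+z$. A sample with one event has $\bar Y=\hat s=1/N$, so $T_z^{\rm ST}=(1+z)/N$. As $p\to0$, the contribution of these samples to the MSE ratio tends to $(1+z)^2$.

**Case III.** Put
$$\widehat U_\pm=\Big(\sum_i(x_i-\bar x)_\pm^2\Big)^{1/2}=\frac{\hat s_\pm}s,\qquad U_\pm=\Big(\sum_i(x_i)_\pm^2\Big)^{1/2}.$$
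Then
$$|\widehat U_\pm-U_\pm|\le|S|/\sqrt N,\qquad \mathbb E(\widehat U_+^2+\widehat U_-^2)\le1.\tag{2}$$
With $b=(o-\tau^\star)/s$, the standardized error is $S+\hat g$, where
$$\hat g=\operatorname{median}(-z\widehat U_+,\ b-S,\ z\widehat U_-).$$
Define $g$ in the same way from $U_\pm$. All three of its arguments are nonincreasing in each $x_i$, and hence so is $g$. Conditioning on the other coordinates gives $\mathbb E[x_ig]\le0$, so $\mathbb E[Sg]\le0$.

By (2), $|\hat g-g|\le z|S|/\sqrt N$ and $\mathbb E\hat g^2\le z^2$. Therefore $\mathbb E(S+\hat g)^2\le1+2z/\sqrt N+z^2$. ∎

## B. Proofs in Section 5

### B.1. Proof of Proposition 5.1

The mixture has mean $p$ and variance $p(1-p)+\delta^2$. With probability $(1-p)^N$, all observations come from its first component. Conditionally on this event, $\|T\|_{L^2}\le\delta\sqrt{c/N}$, and hence $\|T-p\|_{L^2}\ge(p-\delta\sqrt{c/N})_+$. This proves the inequality.

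As $\delta\to0$, its right-hand side tends to $Np(1-p)^{N-1}$. Taking $o=p=1/N$ gives $\gamma_N(c)\ge\kappa_N$. ∎

### B.2. Proof of Theorem 5.2

We must bound $\mathbb EH$, where $H=(S^2-kV)_+$.

Fix $h\in(0,1/25]$. Call $x_i$ *large* if $|x_i|>h$, and *small* otherwise. Let $J$ be the number of large observations, and set
$$p=\mathbb P(|x_1|>h),\quad \nu=Np,\quad \theta=N\,\mathbb E[x_1\mid\text{small}],\quad \eta=N\operatorname{Var}(x_1\mid\text{small}).$$
Chebyshev's inequality gives $\nu\le h^{-2}$. Throughout, $k$ exceeds a constant depending only on $h$, and $N\ge k^2$. We may therefore assume $k\ge5$ and $p\le1/2$. Constants $C_h$ depend only on $h$.

Decomposing the variance of $x_1$ within and between the two groups gives
$$(1-p)(\eta+\theta^2/\nu)\le1.$$
If $p=0$, then $\theta=0$ and we omit the second term. Consequently
$$\eta\le2,\qquad\theta^2\le2\nu,\qquad \mathbb P(J=0)\,\theta^2\le\psi(\nu)(1-\eta/2),\tag{3}$$
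where
$$\psi(\nu)=\nu\Big(1-\frac\nu N\Big)^{N-1}=\kappa_N\,\nu\Big(1+\frac{1-\nu}{N-1}\Big)^{N-1}\le\kappa_N\,\nu e^{1-\nu}\le\kappa_N.\tag{4}$$
These two displays are the source of the constant. The next lemmas show that the remaining terms are either absorbed by the slack in them or factorially small.

**Lemma B.1 (No large observation).**

*(i) If $\eta\le1/200$, then $\mathbb E[H;J=0]\le\max\{\psi(\nu)(1-\eta/2),\ 1/4\}$.*

*(ii) If $\eta>0$, then $\mathbb E[H;J=0]\le C\{h/\sqrt\eta+1/(k\eta)\}$.*

See Section B.2.1 for the proof.

**Lemma B.2 (Some large observation).** *Let $\ell=\sqrt{k-1}$ and $3/h^2\le L\le\ell$. Then*
$$\mathbb E[H;J\ge1]\le\frac{C_h\eta}{L^2}+C_h\sum_{j>(\ell-L)^2}\frac{j^2\nu^{j-1}}{j!}.\tag{5}$$
*In particular, the choice $L=\ell/2$ gives $\mathbb E[H;J\ge1]\le C_h/k$.*

See Section B.2.2 for the proof.

We now prove the theorem. Choose an absolute $h$, and then $k_0$, so that the bound in Lemma B.1(ii) is at most $1/4$ whenever $\eta>1/200$. For every $P$ we then have
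$$\mathbb E[H;J=0]\le\max\{\psi(\nu)(1-\eta/2),\ 1/4\},\qquad \mathbb E[H;J\ge1]\le C/k.$$

We may assume $\mathbb EH>\kappa_N$. For large $k_0$ we have $1/4+C/k<1/e<\kappa_N$. The maximum must therefore equal its first argument, and $\psi(\nu)\ge\kappa_N-C/k$. By (4), $\nu e^{1-\nu}\ge1-C/k$, which implies
$$\nu\le1+C/\sqrt k.$$

Apply (5) again, now with an absolute $L\ge3/h^2$ so large that $C_h/L^2\le1/(2e)$. This gives
$$\mathbb EH\le\kappa_N\Big(1-\frac\eta2\Big)+\frac{\eta}{2e}+C\sum_{j>(\ell-L)^2}\frac{j^2(1+C/\sqrt k)^{j-1}}{j!}.$$
The first two terms sum to at most $\kappa_N$. The series starts at $j=k-O(\sqrt k)$, and for large $k_0$ each term is at most half the preceding one. By Stirling's formula, the last term of the display is at most $\exp\{-k\log k+k+C\sqrt k\log k\}$. ∎

#### B.2.1. Proof of Lemma B.1

Write $\mathbb E_0$ for expectation given $J=0$. Under this conditioning, $y_i=x_i-\theta/N$ are i.i.d. and centered, with $|y_i|\le2h$ and $N\mathbb E_0y_1^2=\eta$. Let $S_0=\sum_iy_i$, so that $S=\theta+S_0$. Then
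$$\mathbb E_0S_0^2=\mathbb E_0V=\eta,\qquad \mathbb E_0S_0^4\le3\eta^2+4h^2\eta,\qquad \operatorname{Var}_0V\le4h^2\eta.\tag{6}$$
The last bound holds because $V/N$ is the unbiased sample variance of the $y_i$, whose variance is at most $\mathbb E_0y_1^4/N$ for $N\ge3$.

**Part (i).** Let $b=\max\{\theta^2,1/4\}$ and $\xi=2\theta S_0+S_0^2-5V$. Since $k\ge5$,
$$H\le(b+\xi)_+\le b+\xi+\frac{\xi^2}{4b}.$$
By (6), $\mathbb E_0\xi=-4\eta$ and $\mathbb E_0\xi^2\le3(4\theta^2\eta+28\eta^2+104h^2\eta)$. Using $\theta^2\le b$ and $4b\ge1$, we obtain
$$\mathbb E_0H\le b-\eta\,(1-84\eta-312h^2)\le b.$$
Multiply by $\mathbb P(J=0)$ and apply (3).

**Part (ii).** Chebyshev's inequality gives $\mathbb P_0(V<\eta/2)\le16h^2/\eta$. Also, $(u-v)_+\le u^2/(4v)$ for $v>0$. Hence
$$\mathbb E_0H\le\mathbb E_0[S^2;V<\eta/2]+\mathbb E_0(S^2-k\eta/2)_+\le\frac{4h}{\sqrt\eta}\sqrt{\mathbb E_0S^4}+\frac{\mathbb E_0S^4}{2k\eta}.$$
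By (3) and (6), $\mathbb E_0S^4\le C(1+\nu)^2$. Multiplying by $\mathbb P(J=0)\le e^{-\nu}$ proves the claim. ∎

#### B.2.2. Proof of Lemma B.2

We may assume $p>0$. Let $Q=\sum_ix_i^2$. Since $V\ge Q-S^2/N$ and $k/(1+k/N)\ge k-1$,
$$H\le2(S^2-\ell^2Q)_+.$$
Let $B$ be the sum of the small observations, and let $B_0=B-\mathbb E[B\mid J]$. The Cauchy–Schwarz inequality, (3) and the calculation in (6) give
$$|S|\le\sqrt{JQ}+|B|,\qquad|\mathbb E[B\mid J]|\le|\theta|\le\sqrt2/h,\qquad\mathbb E[B_0^4\mid J]\le7\eta.$$

**The range $1\le J\le(\ell-L)^2$.** Here $Q\ge h^2$. If $H>0$, then
$$|B|>(\ell-\sqrt J)\sqrt Q\ge Lh\ge2|\theta|,$$
and so $|B|\le2|B_0|$. Moreover $\ell^2-J\ge L^2\ge1$, and maximizing a quadratic in $\sqrt Q$ gives
$$(\sqrt{JQ}+|B|)^2-\ell^2Q\le B^2\Big(1+\frac J{\ell^2-J}\Big)\le(1+J)B^2.$$
Throughout this range, therefore,
$$H\le\frac{2(1+J)B^4}{(Lh)^2}\,\mathbf 1\{H>0\}\le\frac{32(1+J)B_0^4}{(Lh)^2}.$$
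Its contribution to $\mathbb EH$ is at most $224(1+\nu)\eta/(Lh)^2\le C_h\eta/L^2$.

**The range $J>(\ell-L)^2$.** Here we use $H\le S^2$. Since $\mathbb E[x_1^2\mid\text{large}]\le1/\nu$,
$$\mathbb E[S^2\mid J=j]\le2j^2/\nu+2(\theta^2+\eta)\le C_hj^2/\nu.$$
Together with $\mathbb P(J=j)\le\nu^j/j!$, this proves (5). The final assertion follows from $\eta\le2$ and $\nu\le h^{-2}$. ∎

#### B.2.3. Known variance

If $s$ is known, one may project $o$ onto $\bar Y\pm\sqrt{k(\hat s^2+s^2)}$. This rule has budget $(1+\sqrt{2k})^2$. At $o=\tau^\star$, its standardized loss is at most
$$(S^2-kV-k)_+\le H\,\mathbf 1\{J\ge1\}+\frac{S^4}{4k}\mathbf 1\{J=0\}.$$
By the bounds above, the expectation is at most $C/k$ for every $P$, provided $k_0\le k\le\sqrt N$.

### B.3. Proof of Theorem 5.3

**Upper bound.** For $z=\sqrt c-1$, Lemma 3.1 gives $T_z^{\rm ST}\in\mathcal M_c$. At $o=\tau^\star$, its loss is
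$$(|d|-z\hat s)_+^2\le(d^2-z^2\hat s^2)_+.\tag{7}$$
Apply Theorem 5.2 with $k=z^2=c-O(\sqrt c)$.

**Lower bound.** Fix $T\in\mathcal M_c$ and $o=1/N$. Under Bernoulli$(p)$ outcomes, robustness implies
$$(1-p)^N\big(T(0,\dots,0;o)-p\big)^2\le cp/N.$$
Letting $p\to0$ shows that $T(0,\dots,0;o)=0$.

Put $G=N(T-o)$, $\mathcal E=\{|G|>1\}$ and $J=\sum_iY_i$. Write $\mathbb P_m$ for the law of the sample when $p=m/N$. Under $\mathbb P_1$, we have $o=\tau^\star$ and $s^2=(1-1/N)/N^2$. Since $G=-1$ when $J=0$,
$$R(T)\ge\frac{\mathbb E_1G^2}{1-1/N}\ge\kappa_N+\mathbb P_1(\mathcal E).\tag{8}$$

Take $m=c+5$. Robustness gives $\mathbb E_m(G-m+1)^2\le cm$, so
$$\mathbb P_m(\mathcal E^{\mathsf c})\le\frac{cm}{(m-2)^2}\le\frac c{m-4}=\frac c{c+1}.$$
Let $j_*=m+2\sqrt{m\log m}$. For large $c$, Bernstein's inequality gives $\mathbb P_m(J>j_*)\le m^{-3/2}$. Hence
$$\mathbb P_m(\mathcal E,\ J\le j_*)\ge\frac1{2(c+1)}.$$
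On $\{J\le j_*\}$, the likelihood ratio satisfies
$$\frac{d\mathbb P_1}{d\mathbb P_m}=m^{-J}\Big(\frac{1-1/N}{1-m/N}\Big)^{N-J}\ge\exp\Big\{-j_*\log m+(m-1)\Big(1-\frac{j_*}N\Big)\Big\}.$$
Since $c^2\le N$, we have $mj_*/N\le C$. It follows that
$$\mathbb P_1(\mathcal E)\ge\exp\{-c\log c+c-C\sqrt c\log^{3/2}c\},$$
and (8) completes the proof. ∎

### B.4. Proof of Corollary 5.4

**Part (a).** The first bound follows from $|T-\bar Y|\le z\hat s$. For the second, the projection of $O$ onto an interval lies between $O$ and any other point of that interval. Thus
$$(T(Y;O)-\tau^\star)^2\le\max\{(O-\tau^\star)^2,\ (T(Y;\tau^\star)-\tau^\star)^2\}.$$
Now use (7) and Theorem 5.2.

**Part (b).** By (1), the standardized loss at $o=\tau^\star$ is
$$\Lambda=S^2\,\frac{(S^2-V)_+^2}{(S^2+rV)^2}\le(S^2-V)_+.$$
The variable $S^2-V=\frac N{N-1}\sum_{i\ne j}x_ix_j$ has mean zero and variance $2N/(N-1)$. Therefore
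$$\mathbb E\Lambda\le\tfrac12\mathbb E|S^2-V|\le\sqrt{N/(2N-2)}.$$

**Part (c).** The lower bound follows from Lemma 3.1 and Proposition 5.1. For the upper bound, let $f(u)=u^3/(u+r)^2$. Its derivative $u^2(u+3r)/(u+r)^3$ lies in $[0,1]$ for $u\ge0$, so $f(u)\le(u-k)_++k^3/r^2$. Since $\Lambda\le Vf(S^2/V)$ when $V>0$,
$$\Lambda\le(S^2-kV)_++k^3V/r^2.$$
This also holds when $V=0$. Take $k=\log r\le\sqrt N$. For large $r$, Theorem 5.2 applies and $\epsilon_k\le e^{-2k}=r^{-2}$. ∎

### B.5. Proof of Theorem 5.5

**Lower bound.** Let $N\ge3m$ and $p=m/N$. Gaussian laws satisfy the kurtosis constraint. The Bernoulli$(p)$ law has kurtosis $1/p+1/(1-p)-3<N/m$, so the mixtures in Proposition 5.1 also satisfy it for small $\delta$. Hence $\gamma_N(c;m)\ge m(1-m/N)^{N-1}$ for every $c$.

**Upper bound.** By (7), it suffices to bound $\mathbb EH$ with $k=(\sqrt c-1)^2$. Fix $\delta\in(0,1/5]$, and use the notation of Section B.2 with $h=\delta^2$. Lemma B.2 gives $\mathbb E[H;J\ge1]\le C_h/k$.

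If $\eta\ge\delta$, Lemma B.1(ii) gives $\mathbb E[H;J=0]\le C\{\delta+1/(k\delta)\}$.

If $\eta<\delta$, then for $N\ge2/(h^2\delta)$,
$$N\mathbb E[x_1^2;\text{large}]=1-(1-p)(\eta+\theta^2/N)\ge1-2\delta.$$
The kurtosis constraint reads $N\mathbb Ex_1^4\le1/m$. The Cauchy–Schwarz inequality then gives $\nu\ge m(1-2\delta)^2$. By (3) and (4),
$$\mathbb E[H;J=0]\le\mathbb P(J=0)(\theta^2+\eta)\le e\kappa_N\sup_{u\ge m(1-2\delta)^2}ue^{-u}+\delta.$$

These bounds are uniform over the class. Let $N\to\infty$, then $k\to\infty$, then $\delta\to0$. The limit is $\sup_{u\ge m}ue^{-u}=me^{-m}$. ∎

### B.6. Proof of Theorem 5.6

**Achievability.** We use the notation of Section A.2 and the following claim, proved below. For every $P$,
$$\beta:=\mathbb E[S_+U_++S_-U_-]\ge\beta_0:=1/2000.\tag{9}$$

Take $z=\beta_0\sqrt\varepsilon/3$ and $N_0=4/\beta_0^2$. Since $\varepsilon\ge1/N$, Lemma 3.1 gives $T_z^{\rm SD}\in\mathcal M_{1+\varepsilon}$. At $o=\tau^\star$, the standardized loss is
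$$(S_+-z\widehat U_+)_+^2+(S_--z\widehat U_-)_+^2.$$
Drop the outer positive parts and expand. By (2) and (9), the expectation is at most
$$1-2z(\beta_0-N^{-1/2})+z^2\le1-\tfrac23\beta_0z.$$

**Proof of claim (9).** Let $S'=S-x_1$ and $\rho=\mathbb ES'_+=\mathbb ES'_-$. Condition on $x_1=x>0$, and write $\mathbb E_x$ for the conditional expectation. Then $\mathbb E_xS_+\ge\max\{x,\rho\}$ and $\mathbb E_x[S_+U_+]\le1+x^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E_x\frac{S_+}{U_+}\ge\frac{(\mathbb E_xS_+)^2}{\mathbb E_x[S_+U_+]}\ge\frac{\max\{x,\rho\}^2}{1+x^2}.$$
Now write $S_+U_+=\sum_{i:x_i>0}x_i^2S_+/U_+$, and treat the negative parts in the same way. This yields
$$\beta\ge N\,\mathbb E\Big[x_1^2\,\frac{\max\{|x_1|,\rho\}^2}{1+x_1^2}\Big]\ge\max\Big\{\frac45N\mathbb E[x_1^2;|x_1|>2],\ \frac{\rho^2}{1+\rho^2}\Big\}.$$

If $N\mathbb E[x_1^2;|x_1|>2]\ge1/2$, the claim follows. Otherwise, let $f$ be the projection onto $[-4,4]$. Since $f$ is nondecreasing,
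$$4\mathbb E|S|\ge\mathbb E[Sf(S)]=N\mathbb E\big[x_1\{f(x_1+S')-f(S')\}\big]\ge N\mathbb E[x_1^2;|x_1|\le2]\ \mathbb P(|S'|\le2)\ge\frac38.$$
The identity $(N-1)S=\sum_i(S-x_i)$ gives $\mathbb E|S|\le2\mathbb E|S'|=4\rho$. Hence $\rho\ge3/128$, which proves (9).

**Impossibility.** Let $T\in\mathcal M_{1+\varepsilon}$. Take $o=0$ and $P=\mathcal N(t,N)$, so that $X=\bar Y\sim\mathcal N(t,1)$. Conditioning on the sufficient statistic $X$ does not increase the risk, so we may write $T=X+g(X)$. The triangle inequality gives $\mathbb E_tg^2\le9$.

Let $G(t)=\mathbb E_tg(X)$. Its $n$th derivative is $\mathbb E_t[g(X)\mathrm{He}_n(X-t)]$, where $\mathrm{He}_n$ is the $n$th Hermite polynomial. Hence $\|G^{(n)}\|_\infty\le3\sqrt{n!}$, and the risk equals $1+2G'(t)+\mathbb E_tg^2$.

Robustness now gives $2G'\le\varepsilon-G^2$ on $\mathbb R$, a differential inequality of the type used by Hodges and Lehmann (1951). It forces $\|G\|_\infty\le\sqrt\varepsilon$. Indeed, a value below $-\sqrt\varepsilon$ would make $G$ blow up at a finite distance to the right, and a value above $\sqrt\varepsilon$ would do so to the left.

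Kolmogorov's (1939) inequality states that, for $n\ge2$ and a function $G$ on $\mathbb R$ with $G$ and $G^{(n)}$ bounded,
$$\|G'\|_\infty\le\frac\pi2\|G\|_\infty^{1-1/n}\|G^{(n)}\|_\infty^{1/n}.$$
With $n=\lceil\log(3/\sqrt\varepsilon)\rceil$, we obtain $\|G'\|_\infty\le\frac{\pi e}2\sqrt{\varepsilon n}$. At $t=0$ we have $o=\tau^\star$, so
$$R(T)\ge1-2\|G'\|_\infty\ge1-C\sqrt{\varepsilon\log(1/\varepsilon)}.\qquad∎$$
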